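\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{thmtools,thm-restate}
\declaretheorem[name=Theorem]{thm}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\epsilon}{\varepsilon}

\title{Counting Pareto Optimal Matchings and Their Ranks\\ in the Random House Allocation Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the house allocation problem, each of $m$ applicants ranks the same $n\ge m$ houses. A matching of applicants to houses is a \emph{Pareto optimal matching} (POM) if no other matching is at least as good for everybody. We study the family of all POMs when the preference lists are independent and uniformly random.

We give an exact formula for the expected number of POMs. For $m=n$ this expectation is
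\[ 4^n\exp\bigl(-(3\omega+o(1))\,n^{1/3}\bigr), \]
where $-\omega$ is the largest zero of the Airy function. We also determine how bad a POM can be. For $m=n$, with high probability the largest average rank in a POM is
\[ (\kappa/2+o(1))\ln^2 n,\qquad\text{where }\kappa\ln\kappa=1 . \]
These are the counterparts for POMs of Pittel's theorems on the number and the ranks of stable matchings. We give versions of both for $m<n$. Finally, for $m\le n/3$ we determine, up to a factor $m$, the expected number of sets of houses that are images of POMs.
\end{abstract}

\section{Introduction}

\subsection{Definitions}

Let $A$ be a set of $m$ \emph{applicants} and $B$ a set of $n\ge m$ \emph{houses}. Throughout, $k=n-m$. The preferences form an $m\times n$ matrix $M$, in which the row of an applicant lists all houses from best to worst. We identify applicants with rows.

A \emph{matching} is an injection $\tau\colon A\to B$, and the $k$ houses outside its image are \emph{unsold}. It is a \emph{Pareto optimal matching} (POM) if no other matching gives every row a house at least as good. It is a \emph{$1$-POM} if no row prefers an unsold house to its own. We write $Z(M)$ for the number of POMs. Following Asinowski, Keszegh and Miltzow~\cite{AKM}, we call the image of a POM \emph{exactly reachable}, and we write $\mathcal E(M)$ for the family of these sets.

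The \emph{rank} of a row $a$ under $\tau$ is the number of the column in which $\tau(a)$ stands in row $a$. The \emph{total rank} of $\tau$ is the sum of the $m$ ranks. Let $W(M)$ be the largest total rank of a POM.

\begin{example}
The matrix
\[ M=\begin{pmatrix}1&2&3\\1&2&3\\2&1&3\end{pmatrix} \]
has four POMs. They give the rows the houses $(1,2,3)$, $(2,1,3)$, $(1,3,2)$ and $(3,1,2)$, with total ranks $6,6,5,5$. So $Z(M)=4$ and $W(M)=6$.
\end{example}

From now on $M$ is \emph{random}: its rows are independent, uniformly random orderings of $B$. Asymptotic statements refer to $n\to\infty$ with $m=m(n)$, and \emph{w.h.p.}\ means with probability tending to $1$.

\subsection{Results}

\subsubsection{Enumerating Pareto optimal matchings}

Section~\ref{sec:count} computes the expected number of POMs. Let $-\omega=-2.3381\ldots$ be the largest zero of the Airy function $\mathrm{Ai}$, and put
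\[ Q=\frac{n!}{k!\,(k+1)^m}. \]
There are $n!/k!$ matchings, and each is a $1$-POM with probability $(k+1)^{-m}$. So $Q$ is the expected number of $1$-POMs.

\begin{restatable}{thm}{thmCount}\label{thm:count}
Let $M$ be a random $m\times n$ matrix.
\begin{enumerate}
\item[(a)] We have $\E Z(M)=\dfrac{n!\,m!}{k!}\,V$, where $V$ is the volume of
\[ \{(u_{k+1},\dots,u_n):\ u_{k+1}\ge\dots\ge u_n\ge0,\ \ u_j\le 1/j\text{ for all }j\}. \]
\item[(b)] If $m\le n/2$, then $Q/m\le \E Z(M)\le Q$.
\item[(c)] If $m>n/2$, then
\[ \E Z(M)=\frac{4^n}{e^k\binom nk}\,
\exp\Bigl(-3\omega\bigl(n^{1/3}-(2k)^{1/3}\bigr)+o(n^{1/3})\Bigr). \]
\end{enumerate}
\end{restatable}

For $m=n=1,2,3$ the expectation is $1$, $3/2$, $49/18$. Parts (b) and (c) show a transition when half of the houses are sold.

\subsubsection{Rank of the worst Pareto optimal matching}

In Section~\ref{sec:rank} we ask what Pareto optimality alone guarantees to the applicants. The answer concerns almost every matrix and all of its POMs at once. Let $\kappa=1.7632\ldots$ be the solution of $\kappa\ln\kappa=1$.

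\begin{restatable}{thm}{thmRank}\label{thm:rank}
Let $M$ be a random $m\times n$ matrix and fix $\epsilon>0$. Then w.h.p.
\[ \Bigl|\,W(M)-\frac\kappa2\,n\ln^2\frac{n}{k+1}\,\Bigr|\le\epsilon\,n\ln^2n. \]
In particular, for $m=n$ the ratio $W(M)/(n\ln^2n)$ tends in probability to $\kappa/2=0.8816\ldots$
\end{restatable}

So in a random market with $m=n$, every Pareto efficient mechanism w.h.p.\ has average rank $O(\ln^2n)$, however it chooses among the POMs.

\subsubsection{Reachable sets and typical counts}

Section~\ref{sec:misc} applies the same tools to sets of houses.

\begin{restatable}{thm}{thmSets}\label{thm:sets}
Let $M$ be a random $m\times n$ matrix.
\begin{enumerate}
\item[(a)] If $m\le n/3$, then $Q/m\le\E|\mathcal E(M)|\le Q$.
\item[(b)] If $1\le k\le n^{1-\eta}$ for a fixed $\eta>0$, then w.h.p.\ $|\mathcal E(M)|=\binom nk e^{-O(k)}$.
\end{enumerate}
\end{restatable}

Theorem~\ref{thm:count} is about an expectation. We do not determine the growth rate of the typical value of $Z(M)$. For $m=n$ we only show that w.h.p.\ $1.77^n\le Z(M)\le4^n$.

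\subsection{Motivation and related work}

One POM is easy to find, so the natural questions are about the whole family. Asinowski, Keszegh and Miltzow~\cite{AKM} studied it in the worst case, motivated by a problem on matching point sets~\cite{BA}. They proved that all POMs together use at most $m(\ln m+1)$ houses and deduced a bound on $|\mathcal E(M)|$. Gerbner et al.~\cite{G} improved the latter to $\binom{2m-1}{m}$ and slightly beyond. For $Z$ and $W$ the worst case is trivial, since identical rows give the maxima $m!$ and $m(m+1)/2$. For these two quantities it is the random case that is informative.

As pointed out in~\cite{AKM}, counting questions have a long history for stable matchings. There, Pittel~\cite{P} found the expected number of stable matchings of a random instance and the extreme values of the total rank of one side.

For POMs, Frieze and Pittel~\cite{FP} and Knuth~\cite{K} analyzed the single matching produced by the standard mechanisms, whose expected total rank is asymptotic to $n\ln n$ for $m=n$. The smallest total rank is attained by a POM and has order $n$, see Nikzad~\cite{N}. Che and Tercieux~\cite{CT} proved that all efficient mechanisms are asymptotically payoff equivalent in large markets. In our model this says $W(M)=o(n^2)$. We know of no earlier determination of the growth rate of $\E Z(M)$ or of the order of $W(M)$. The table compares the two theories for $m=n$.

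\begin{center}
\begin{tabular}{|l|cc|cc|}
\hline
 & stable & source & Pareto optimal & source\\ \hline
expected number & $e^{-1}n\ln n$ & \cite{P} & $4^ne^{-(3\omega+o(1))n^{1/3}}$ & Thm.~\ref{thm:count}\\
least total rank & $n\ln n$ & \cite{P} & $\Theta(n)$ & \cite{N}\\
largest total rank & $n^2/\ln n$ & \cite{P} & $\frac\kappa2\,n\ln^2n$ & Thm.~\ref{thm:rank}\\ \hline
\end{tabular}
\end{center}

Several techniques below are borrowed. Lemma~\ref{lem:acyclic} is in the spirit of Sellke's threshold construction for epidemics~\cite{S}. Cutting a constrained walk into Brownian pieces goes back to Mogul'skii~\cite{Mo}, and a factor $4^ne^{-3\omega n^{1/3}}$ also occurs in the enumeration of compacted binary trees~\cite{EFW}. The idea that badly served applicants force an empty subgraph in a random bipartite graph is used in~\cite{CT}. Combining a weak second moment bound with concentration is Frieze's method for independent sets~\cite{F}.

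\subsection{Preliminaries}

A matching is \emph{greedy} if it arises when the rows, in some order, each take their favorite house among those still free.

\begin{lemma}[\cite{AS,AKM}]\label{lem:known}
A matching is a POM if and only if it is greedy. A set is exactly reachable if and only if it is the image of a $1$-POM.
\end{lemma}

By finiteness, for every matching there is a POM that is at least as good for every row. We use Talagrand's inequality in the following form.

\begin{lemma}[{\cite[Theorem 7.7.1]{AlSp}}]\label{lem:tal}
Let $Y$ be a function of independent random variables, with non-negative integer values. Suppose that changing one variable changes $Y$ by at most $1$, and that whenever $Y\ge s$, the values of some $s$ variables already force $Y\ge s$. Then for every positive integer $b$ and every $t>0$,
\[ \Pr[Y\le b-t\sqrt b]\cdot\Pr[Y\ge b]\le e^{-t^2/4}. \]
\end{lemma}

We also need a standard fact about a Brownian motion $(\beta_t)$ started at $y$. Let $\Phi_T=\exp(-2\int_0^T\beta_t\,dt)$ if $\beta_t\ge0$ on $[0,T]$, and $\Phi_T=0$ otherwise. For an interval $K=[\epsilon,2\epsilon]$ put
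\[ \overline w(T)=\sup_{y\ge0}\E_y\Phi_T,\qquad
\underline w(T)=\inf_{y\in K}\E_y[\Phi_T;\ \beta_T\in K]. \]
Then
\begin{equation}\label{eq:airy}
\lim_{T\to\infty}\frac{\ln\overline w(T)}{T}=\lim_{T\to\infty}\frac{\ln\underline w(T)}{T}=-2^{1/3}\omega .
\end{equation}
Indeed, by the Feynman--Kac formula these expectations are given by the semigroup of $\frac12\frac{d^2}{dy^2}-2y$ on $(0,\infty)$, with a zero boundary condition. This semigroup has a positive kernel and a discrete spectrum. The top eigenfunction is $\mathrm{Ai}(4^{1/3}y-\omega)$, with eigenvalue $-2^{1/3}\omega$; see for instance~\cite{Gr}.

\section{Counting Pareto optimal matchings}\label{sec:count}

Pareto optimality means that a certain random digraph is acyclic. The next lemma turns this into a statement about points on a line. A loop counts as a cycle.

\begin{lemma}\label{lem:acyclic}
Let $N_1,\dots,N_m$ be independent random subsets of $[m]$. Suppose that $\Pr[N_i\subseteq S]=F_{|S|}$ whenever $i\notin S$. Let $U_1,\dots,U_m$ be independent and uniform in $[0,1]$. The following events have the same probability.
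\begin{enumerate}
\item The digraph with the arcs $i\to i'$, $i'\in N_i$, is acyclic.
\item For every $j=0,\dots,m-1$, more than $j$ of the $U_i$ are at most $F_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Note that $F_0\le\dots\le F_{m-1}$. Starting from $D_0=D_0'=\varnothing$, define
\[ D_{t+1}=\{i: N_i\subseteq D_t\},\qquad D'_{t+1}=\{i: U_i\le F_{|D'_t|}\}, \]
and stop a sequence when it reaches $[m]$. Both sequences are nested.

The first sequence reaches $[m]$ exactly when the digraph is acyclic. The second reaches $[m]$ exactly when event~2 holds. Indeed, under event~2 it grows in every step, while if event~2 fails at $j$, then $|D'_t|\le j$ for all $t$ by induction.

Fix a chain $\varnothing=S_0\subsetneq S_1\subsetneq\dots\subsetneq S_r=[m]$. The first sequence equals this chain if and only if every $i\in S_{t+1}\setminus S_t$ satisfies $N_i\subseteq S_t$ and, if $t\ge1$, also $N_i\not\subseteq S_{t-1}$. This has probability
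\[ F_0^{|S_1|}\prod_{t=1}^{r-1}\bigl(F_{|S_t|}-F_{|S_{t-1}|}\bigr)^{|S_{t+1}\setminus S_t|}. \]
The second sequence equals the chain with the same probability. Now sum over all chains.
\end{proof}

\begin{corollary}\label{cor:park}
If $F_{j-1}/j$ is non-increasing for $1\le j\le m$, then the probability in Lemma~\ref{lem:acyclic} lies between $F_{m-1}^m/m$ and $F_{m-1}^m$.
\end{corollary}

\begin{proof}
Event~2 requires $U_i\le F_{m-1}$ for all $i$. Given this, the numbers $\lceil mU_i/F_{m-1}\rceil$ are independent and uniform in $[m]$. Since $F_{j-1}\ge jF_{m-1}/m$, it suffices that for each $j$ at least $j$ of them are at most $j$. Such sequences are the parking functions, and there are $(m+1)^{m-1}\ge m^m/m$ of them~\cite{KW}.
\end{proof}

\thmCount*

\begin{proof}
(a) Fix a matching $\tau$. Let $N_i$ consist of the rows whose houses row $i$ prefers to $\tau(i)$. Add $i$ itself to $N_i$ if row $i$ prefers an unsold house to $\tau(i)$. The digraph is acyclic if and only if $\tau$ is greedy, that is, a POM.

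For $i\notin S$ we have $N_i\subseteq S$ exactly when $\tau(i)$ is the favorite of row $i$ in $B\setminus\tau(S)$. So Lemma~\ref{lem:acyclic} applies with $F_j=1/(n-j)$. Sorting the $U_i$ shows that event~2 has probability $m!\,V$. There are $n!/k!$ matchings, which gives (a).

(b) The product $j(n-j+1)$ increases for $j\le n/2$, and $F_{m-1}=1/(k+1)$. Apply Corollary~\ref{cor:park}.

(c) We first write $V$ as an expectation over a random walk. Let $h=\lceil n/2\rceil\ge k+1$. Put $\lambda_j=j(j+1)$ for $j\le h$ and $\lambda_j=h(h+1)$ for $j>h$. Let $\xi_1,\dots,\xi_n$ be independent exponential variables of mean $1$, and set
\[ u_j=\sum_{i=j}^n\xi_i/\lambda_i,\qquad x_j=1/j-u_j . \]
On the cone $u_{k+1}\ge\dots\ge u_n\ge0$, the vector $(u_{k+1},\dots,u_n)$ has density $e^{-H}\prod_{j>k}\lambda_j$. Here, with $u_{n+1}=0$,
\[ H=\sum_{j>k}\lambda_j(u_j-u_{j+1})=k(k+1)u_{k+1}+\sum_{j=k+1}^h2ju_j . \]
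Substituting $u_j=1/j-x_j$ gives $V=\Xi\,e^{2h-k}/\prod_{j>k}\lambda_j$, where
\[ \Xi=\E\Bigl[\exp\Bigl(-k(k+1)x_{k+1}-\sum_{j=k+1}^h2jx_j\Bigr);\ x_j\ge0\text{ for all }j>k\Bigr]. \]
We have $\prod_{j>k}\lambda_j=\frac{h!\,(h+1)!}{k!\,(k+1)!}\,(h(h+1))^{n-h}$. So (a) and Stirling's formula yield
\[ \E Z(M)=\frac{4^n}{e^k\binom nk}\;\Xi\;e^{O(\ln n)} . \]
It remains to estimate $\Xi$.

\emph{Blocks.} We run the walk with $j$ decreasing. For $j<h$ its steps are $x_j-x_{j+1}=(1-\xi_j)/(j(j+1))$. Fix $\epsilon>0$, then a large $T$, then a large $J$. Put $j_0=h$ and $j_{r+1}=j_r-\lfloor Tj_r^{2/3}\rfloor$. Let $\ell$ be the last index with $j_\ell\ge\max(k+1,J)$. As $j_r^{1/3}-j_{r+1}^{1/3}\to T/3$ for $j_r\to\infty$, we get
\begin{equation}\label{eq:blocks}
\ell=\frac3T\,(h^{1/3}-k^{1/3})+o(n^{1/3}).
\end{equation}
Consider the block that starts at $j=j_r$. By Donsker's theorem, as $j\to\infty$ the increments of $Y(t)=j^{5/3}x_{j-\lfloor tj^{2/3}\rfloor}$ on $[0,T]$ converge to those of a Brownian motion. For a non-negative path,
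\[ \sum_{j_{r+1}\le i<j_r}2ix_i=(2+o(1))\int_0^TY(t)\,dt+o(\max Y). \]
Let the \emph{weight} of the block be the exponential of minus this sum if the walk stays non-negative in the block, and $0$ otherwise. Call an index $j$ \emph{good} if $j^{5/3}x_j\in K=[\epsilon,2\epsilon]$. For $J$ large enough, every block with $j_r\ge J$ has two properties.
\begin{itemize}
\item From any non-negative starting value, its expected weight is at most $2\overline w(T)$.
\item From any good start, its expected weight on the event that $j_{r+1}$ is good is at least $\underline w(T)/2$.
\end{itemize}
Uniformity in $Y(0)$ follows by passing to convergent subsequences, since the expected weight tends to $0$ when $Y(0)\to\infty$.

\emph{Upper bound.} All factors outside the first $\ell$ blocks are at most $1$. By the Markov property, $\Xi\le(2\overline w(T))^\ell$.

\emph{Lower bound.} For $j\ge h$ let $S_j=\sum_{i\ge j}(1-\xi_i)$. Then
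\[ h(h+1)x_j=\frac{h(h+1)}j-(n-j+1)+S_j\ge S_j , \]
and for $j=h$ the two sides differ by at most $1$. So $h$ is good when $S_h$ lies in a certain interval of positive numbers, whose length and endpoints are of order $n^{1/3}$. By the formula for the gamma density, this has probability $\Omega(n^{-1/6})$. A sequence with positive sum has a cyclic shift whose partial sums are all non-negative. Hence with probability at least $n^{-2}$, the index $h$ is good and $x_j\ge0$ for all $j\ge h$.

The next $\ell$ blocks contribute at least $(\underline w(T)/2)^\ell$ and end at a good index. For the remaining steps there are two cases.

If $k+1\ge J$, they lie within one further block. With probability bounded away from $0$ we have $0<Y<3\epsilon$ throughout that block. Then the remaining factors, including $\exp(-k(k+1)x_{k+1})$, multiply to at least $\exp(-3\epsilon n^{1/3}-O(1))$.

If $k+1<J$, then $j_\ell=O(1)$. We require $\xi_i\le1$ for all $i<j_\ell$. This gives $0\le x_i\le1/i$ and costs only a constant factor.

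Altogether,
\[ \ell\ln(\underline w(T)/2)-3\epsilon n^{1/3}-O(\ln n)\ \le\ \ln\Xi\ \le\ \ell\ln(2\overline w(T)). \]
Let $n\to\infty$, then $T\to\infty$, then $\epsilon\to0$. By \eqref{eq:airy} and \eqref{eq:blocks} we obtain $\ln\Xi=-3\omega(n^{1/3}-(2k)^{1/3})+o(n^{1/3})$.
\end{proof}

\section{Rank of the worst Pareto optimal matching}\label{sec:rank}

\thmRank*

A row that picks late and is badly served dislikes all houses that are still free. The late rows and houses therefore form a staircase of disliked pairs. The constant $\kappa$ comes from the part of this staircase that is hardest to find in $M$, which has $\kappa$ times as many rows as houses. We will use the inequality
\begin{equation}\label{eq:kappa}
1+\ln t\le(1+t)/\kappa\quad\text{for all }t>0,\quad\text{with equality at }t=\kappa .
\end{equation}
It says that $\ln t$ lies below its tangent at $\kappa$.

Write $\Lambda=\ln\frac n{k+1}$ and fix a small $\eta>0$. Constants in $O(\eta)$ are absolute, while other implied constants may depend on $\eta$. Let $X_{ab}$, for $a\in A$ and $b\in B$, be independent exponential variables of mean $1$.

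\begin{proof}[Proof of the upper bound]
Let row $a$ list the houses by increasing $X_{ab}$. By Chernoff's bound, the $r$-th smallest value in a row is below $(1-\eta)r/n$ with probability at most $e^{-\eta^2r/2}$. So w.h.p., for all $a$ and $b$,
\begin{equation}\label{eq:rank}
\text{the rank of $b$ in row $a$ is at most }\ nX_{ab}/(1-\eta)+\ln^{3/2}n .
\end{equation}

Take any POM and a greedy order for it. Call the unsold houses $b_1,\dots,b_k$. For $k<j\le n$, let $a_j$ be the row that picks when $j$ houses are free, and let $b_j$ be its house. Then
\[ y_j:=X_{a_jb_j}=\min_{i\le j}X_{a_jb_i}. \]
We claim that w.h.p., for all POMs and all integers $1\le I\le J\le n$,
\begin{equation}\label{eq:stair}
\sum_{k<j\le J}\min(j,I)\,y_j\le(1+3\eta)(I+J)\ln\frac nI+O(J\ln\ln n+\ln n).
\end{equation}

Call the integers $\lceil(1+\eta)^s\rceil\le n$, $s=0,1,\dots$, \emph{round}. There are $T=O(\ln n)$ of them. A \emph{pattern} consists of at most $I$ houses and at most $J$ rows, each labelled with a round number. For a row $a$ of the pattern, let $B(a)$ be the set of its houses whose label is at most that of $a$; we require $B(a)\ne\varnothing$. There are at most $(enT/I)^{I+J}$ patterns.

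The \emph{value} of a pattern is $\sum_a|B(a)|\min_{b\in B(a)}X_{ab}$. This is a sum of at most $J$ independent exponential variables of mean $1$. It exceeds $z$ with probability at most $\eta^{-J}e^{-(1-\eta)z}$. By a union bound, w.h.p.\ for all $I$ and $J$ every pattern has value at most
\[ \frac1{1-\eta}\Bigl((I+J)\ln\frac{enT}{\eta I}+3\ln n\Bigr). \]

Now label $a_j$, for $k<j\le J$, with the largest round number not exceeding $\min(j,I)$. Label $b_i$ with the least round number that is at least $i$, and keep only the houses with a label at most $I$. A row $a_j$ with label $t$ then has $B(a_j)=\{b_1,\dots,b_t\}$. It contributes at least $t\,y_j\ge\min(j,I)\,y_j/(1+\eta)$ to the value. This proves \eqref{eq:stair}.

For real $s\in[1/\kappa,n]$, take $I=\lceil s\rceil$ and $J=\min(n,\lceil\kappa s\rceil)$. We get
\[ \sum_{k<j\le\min(n,\kappa s)}\min(j,s)\,y_j\le(1+3\eta)(1+\kappa)\,s\ln\frac ns+O(s\ln\ln n+\ln n). \]
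For $s>n$ the left side is $O(n\ln\ln n)$, by \eqref{eq:stair} with $I=J=n$. Integrate against $ds/s^2$ over $s\ge(k+1)/\kappa$. Every $y_j$ receives the coefficient
\[ \int_{j/\kappa}^\infty\frac{\min(j,s)}{s^2}\,ds=1+\ln\kappa=\frac{1+\kappa}\kappa . \]
Hence $\sum_jy_j\le(1+3\eta)\frac\kappa2\Lambda^2+O(\ln n\ln\ln n)$. Together with \eqref{eq:rank}, this proves the upper bound.
\end{proof}

For the lower bound we generate $M$ differently. We first draw its first three columns. Each row $a$ then lists the other houses by increasing $X_{ab}$, where the $X_{ab}$ are independent of these columns. Call a house \emph{hidden} if it does not occur in the first three columns. W.h.p.\ these columns have two properties.
\begin{enumerate}
\item[(i)] At least $n/30$ houses are hidden.
\item[(ii)] Every set of at most $n/10$ rows can be matched within the first three columns.
\end{enumerate}
For (i), the expected number of hidden houses is at least $(e^{-3}-o(1))n$, and each row affects this number by at most $3$. For (ii), Hall's condition fails with probability at most
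\[ \sum_{1\le s\le n/10}\binom ns^2\Bigl(\frac sn\Bigr)^{3s}\le\sum_{1\le s\le n/10}\Bigl(\frac{e^2s}{n}\Bigr)^s=o(1). \]
We fix three columns with (i) and (ii). The next lemma shows that a small set of hidden houses can be kept free until the end.

\begin{lemma}\label{lem:complete}
Let $A'$ be a fixed set of $o(n)$ rows. Let $C\subseteq A'$ and a set $D$ of hidden houses be determined by the $X_{ab}$ with $a\in A'$. Suppose that $|D|=k+|C|\le2n^{1-\eta}$. Then w.h.p.\ there is a bijection from $A\setminus C$ to $B\setminus D$ under which every row prefers its house to all houses of $D$.
\end{lemma}

\begin{proof}
Put $q=n^{\eta/2-1}$. Reveal the rows of $A'$ and then the $X_{ab}$ with $b\in D$. Call a row $a\notin A'$ \emph{unlucky} if $X_{ab}<q$ for some $b\in D$. This has probability at most $2n^{-\eta/2}$, so w.h.p.\ there are $o(n)$ unlucky rows. By (ii) we can match these rows, together with those of $A'\setminus C$, within the first three columns.

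Equally many rows of $A\setminus C$ and houses of $B\setminus D$ remain, namely $n-o(n)$. The variables between them have not been revealed. So the pairs with $X_{ab}<q$ form a random bipartite graph with edge probability $1-e^{-q}\gg(\ln n)/n$. W.h.p.\ it has a perfect matching~\cite{ER}.
\end{proof}

\begin{proof}[Proof of the lower bound]
We show that w.h.p.\ $W(M)\ge\frac\kappa2n\Lambda^2-O(\eta)\,n\ln^2n$. We may assume $k+1\le n^{1-3\eta}$, since otherwise $\Lambda\le3\eta\ln n$.

\emph{Layers.} Put $\rho=1+\eta$, $G=\lceil\log_\rho(2/\eta)\rceil$ and $T=\lceil G/\eta\rceil$. Consider the multiples $g$ of $G+T$ with $\rho^g\ge(k+1)n^\eta$ and $\rho^{g+T}\le n^{1-\eta}$. For each of them, the integers $s=g+1,\dots,g+T$ are called \emph{layers} and form a \emph{group}.

Let $N=\lfloor n/\ln^2n\rfloor$. Give each layer a pool of $N$ rows and a pool of $N$ hidden houses, all pools disjoint. Let $O_0$ consist of $k$ further hidden houses. This is possible because there are $O(\ln n)$ layers. For a layer $s$ in the group of $g$, put
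\[ L=\ln\frac N{\rho^{g+T}},\qquad w_s=\lfloor\rho^s-\rho^{s-1}\rfloor,\qquad p_s=(1-4\eta)\frac{\kappa L}{\rho^s}. \]
Note that $L\to\infty$, $p_s\to0$ and $np_s\ge n^\eta$.

We will find subsets $A_s$ and $B_s$ of the pools of each layer, with $|A_s|=|B_s|$ between $(1-2\eta)w_s$ and $w_s$, such that:
\begin{enumerate}
\item[(1)] $X_{ab}\ge p_s$ for all $a\in A_s$ and $b\in B_s$;
\item[(2)] $X_{ab}\ge\rho p_s$ for all $a\in A_s$ and $b\in O_0\cup\bigcup_{t<s}B_t$;
\item[(3)] the pairs with $X_{ab}<\rho p_s$ contain a perfect matching of $A_s$ to $B_s$.
\end{enumerate}
We treat the groups in increasing order. Fix the group of $g$ and condition on the rows of the earlier groups. Let $O$ be the union of $O_0$ and the sets $B_t$ found so far. Then $|O|\le k+\rho^{g-G}\le\eta\rho^g$.

\emph{Second moment.} A \emph{frame} is a choice of $w_s$ rows and $w_s$ houses from the pools of each layer $s$ of the group. It is \emph{valid} if it satisfies (1) and (2). All frames are valid with the same probability $P$. Since the pools are disjoint, the threshold imposed on a pair $(a,b)$ is the same in all frames that involve it.

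Suppose that two frames share $\alpha_s$ rows and $\beta_s$ houses in layer $s$. Put $\alpha=\sum\alpha_s$ and $\beta=\sum\beta_s$. Both frames are valid with probability $P^2e^\Delta$, where $\Delta$ is the sum of the thresholds they have in common. Thus
\[ \Delta\le\sum_s\alpha_s\,\rho p_s\bigl(\min(\beta,\rho^s)+|O|\bigr)
\le(1-3\eta)\kappa L\sum_s\alpha_s\min\Bigl(1,\frac\beta{\rho^s}\Bigr)+2\eta L\alpha . \]
List the common rows by increasing layer. The $i$-th of them lies in a layer with $\rho^s\ge i$. Therefore
\[ \sum_s\alpha_s\min\Bigl(1,\frac\beta{\rho^s}\Bigr)\le\int_0^\alpha\min\Bigl(1,\frac\beta x\Bigr)dx\le\frac{\alpha+\beta}\kappa . \]
The last step follows from $\kappa<2$ if $\alpha\le\beta$. If $\alpha>\beta>0$, the integral equals $\beta(1+\ln(\alpha/\beta))$ and we use \eqref{eq:kappa}. We conclude that $\Delta\le(1-\eta)L(\alpha+\beta)$.

For two independent, uniformly random frames, the $\alpha_s$ and $\beta_s$ are independent. With $z=e^{(1-\eta)L}$ and $w_s/N\le e^{-L}$ we have
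\[ \E z^{\alpha_s}\le\sum_i\binom{w_s}i\Bigl(\frac{zw_s}N\Bigr)^i\le\exp(w_se^{-\eta L}), \]
and the same holds for $\beta_s$. Let $w=\sum w_s$, summed over the group. By the Cauchy--Schwarz inequality, a valid frame exists with probability at least
\[ 1/\E e^\Delta\ge\exp(-2we^{-\eta L})=e^{-o(w)} . \]

\emph{Concentration.} A \emph{partial frame} has exactly $w_s$ houses and at most $w_s$ rows in each layer. Let $Y$ be the largest number of rows in a valid partial frame. As a function of the rows of $(X_{ab})$, it satisfies the assumptions of Lemma~\ref{lem:tal}. We have shown $\Pr[Y\ge w]\ge e^{-o(w)}$. So for every fixed $\zeta>0$,
\[ \Pr[Y\le(1-\zeta)w]\le\exp(-\zeta^2w/4+o(w)). \]
As $T$ is a constant, we can choose $\zeta$ with $\zeta w\le\eta\min_sw_s$. We obtain a valid partial frame with at least $(1-\eta)w_s$ rows in every layer. We select it by looking only at which variables reach their thresholds.

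\emph{Matching the layers.} The exponential distribution is memoryless. So the pairs within layer $s$ of the selected frame satisfy $X_{ab}<\rho p_s$ independently, with probability $1-e^{-\eta p_s}$. The probability that some $\lceil\eta w_s\rceil$ rows and $\lceil\eta w_s\rceil$ houses span no such pair is at most $4^{w_s}\exp(-\eta^3p_sw_s^2)$. This is below $e^{-w_s}$, because $p_sw_s\to\infty$.

Outside this event, a maximal matching of such pairs misses fewer than $\eta w_s$ rows. Let $A_s$ and $B_s$ be the rows and houses that it covers. Then (1)--(3) hold. The construction fails in a given group with probability $\exp(-\Omega(n^\eta))$, so w.h.p.\ it succeeds in all groups.

\emph{The POM.} Apply Lemma~\ref{lem:complete}, with $A'$ the union of the pools of rows, $C=\bigcup A_s$ and $D=O_0\cup\bigcup B_s$. Together with the matchings in (3), this gives a matching $\sigma$ of all rows. Let $\tau$ be a POM that is at least as good as $\sigma$ for every row.

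Under $\tau$ no row outside $C$ has a house in $D$, so these rows occupy all of $B\setminus D$. By (2) and (3), no row of $A_s$ has a house in $O_0$ or in a lower layer. Going down from the highest layer, we find $\tau(A_s)=B_s$ for all $s$.

By Chernoff's bound, w.h.p.\ for every $s$, every row $a$ in the pool of layer $s$ has at least $(1-\eta)np_s$ houses $b$ with $X_{ab}<p_s$. By (1), layer $s$ therefore contributes at least
\[ (1-2\eta)w_s\,(1-\eta)np_s\ge(1-O(\eta))\,\kappa n\,\ln\rho\,\ln\frac n{\rho^s} \]
to the total rank of $\tau$. The numbers $\ln(n/\rho^s)$ have spacing $\ln\rho$ and, up to $O(1)$, run from $\eta\ln n$ to $\Lambda-\eta\ln n$. The gaps between the groups omit at most an $\eta$ fraction of them. Hence the total rank of $\tau$ is at least
\[ \kappa n\int_0^\Lambda y\,dy-O(\eta)\,n\ln^2n=\frac\kappa2\,n\Lambda^2-O(\eta)\,n\ln^2n. \qedhere \]
\end{proof}

\section{Reachable sets and miscellany}\label{sec:misc}

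\thmSets*

\begin{proof}
(a) The upper bound holds because $Q$ is the expected number of $1$-POMs.

For the lower bound, fix a matching $\tau$. Let $N_i$ consist of the rows $i'\ne i$ such that $\tau(i')$ precedes all unsold houses in row $i$. Add $i$ itself if some unsold house precedes $\tau(i)$. If this digraph is acyclic, then $\tau$ is a $1$-POM. It is also the only $1$-POM with its image, since another one would permute the houses along cycles of the digraph. By Lemma~\ref{lem:known}, $|\mathcal E(M)|$ is at least the number of such $\tau$.

For $i\notin S$, the event $N_i\subseteq S$ says that within $B\setminus\tau(S)$, row $i$ ranks $\tau(i)$ first and an unsold house second. So
\[ F_j=\frac k{(n-j)(n-j-1)},\qquad F_{m-1}=\frac1{k+1}. \]
The product $j(n-j+1)(n-j)$ increases for $j\le n/3$. Corollary~\ref{cor:park} now gives the bound $Q/m$.

(b) Generate $M$ as for Lemma~\ref{lem:complete}, and apply the lemma with $A'=\varnothing$. For each set $D$ of $k$ hidden houses, $B\setminus D$ is the image of a $1$-POM with probability $1-o(1)$, uniformly in $D$. By Markov's inequality, w.h.p.\ this holds for at least half of these sets. Then
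\[ \binom nk\ge|\mathcal E(M)|\ge\frac12\Bigl(\frac n{30k}\Bigr)^k\ge\frac12\binom nk(30e)^{-k}. \qedhere \]
\end{proof}

Last, we show that an exponential number of POMs is the rule, and is not only an effect of rare matrices.

\begin{lemma}
For a random $n\times n$ matrix, w.h.p.\ $1.77^n\le Z(M)\le4^n$.
\end{lemma}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:count} and Markov's inequality.

For the lower bound, build a greedy matching as follows. When $j$ rows remain, let $b$ be the favorite free house of the first of them. Let $d_j$ be the number of remaining rows whose favorite free house is $b$, and give $b$ to a uniformly random one of these rows.

A step reveals nothing about how the rows order the other free houses. So the $d_j$ are independent, and $d_j-1$ is binomial with parameters $j-1$ and $1/j$. Put $\Pi=\prod_jd_j$. By Chebyshev's inequality, $\frac1n\ln\Pi$ tends in probability to
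\[ \frac1e\sum_{i\ge0}\frac{\ln(1+i)}{i!}=0.573\ldots>\ln1.77 . \]
Given $M$, different runs produce different POMs, and each run has probability $1/\Pi$. Hence $\Pi\ge nZ(M)$ has probability at most $1/n$, and the claim follows.
\end{proof}

It remains open whether $Z(M)^{1/n}$ converges in probability for $m=n$, and what the limit is. We also leave open the growth rate of $\E|\mathcal E(M)|$ when $m/n$ tends to a constant strictly between $1/3$ and $1$.

\begin{thebibliography}{99}
\bibitem{AS} A.~Abdulkadiro\u glu and T.~S\"onmez. Random serial dictatorship and the core from random endowments in house allocation problems. \emph{Econometrica} 66 (1998), 689--701.
\bibitem{AlSp} N.~Alon and J.~H. Spencer. \emph{The Probabilistic Method}, third edition. Wiley, 2008.
\bibitem{AKM} A.~Asinowski, B.~Keszegh and T.~Miltzow. Counting houses of Pareto optimal matchings in the house allocation problem. \emph{Discrete Math.} 339 (2016), 2919--2932.
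\bibitem{BA} R.~Ben-Avraham, M.~Henze, R.~Jaume, B.~Keszegh, O.~E. Raz, M.~Sharir and I.~Tubis. Partial-matching RMS distance under translation: combinatorics and algorithms. \emph{Algorithmica} 80 (2018), 2400--2421.
\bibitem{CT} Y.-K. Che and O.~Tercieux. Payoff equivalence of efficient mechanisms in large matching markets. \emph{Theoretical Economics} 13 (2018), 239--271.
\bibitem{EFW} A.~Elvey Price, W.~Fang and M.~Wallner. Compacted binary trees admit a stretched exponential. \emph{J. Combin. Theory Ser. A} 177 (2021), 105306.
\bibitem{ER} P.~Erd\H os and A.~R\'enyi. On random matrices. \emph{Publ. Math. Inst. Hungar. Acad. Sci.} 8 (1964), 455--461.
\bibitem{F} A.~Frieze. On the independence number of random graphs. \emph{Discrete Math.} 81 (1990), 171--175.
\bibitem{FP} A.~Frieze and B.~Pittel. Probabilistic analysis of an algorithm in the theory of markets in indivisible goods. \emph{Ann. Appl. Probab.} 5 (1995), 768--808.
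\bibitem{G} D.~Gerbner, B.~Keszegh, A.~Methuku, D.~T. Nagy, B.~Patk\'os, C.~Tompkins and C.~Xiao. Set systems related to a house allocation problem. arXiv:1910.04666.
\bibitem{Gr} P.~Groeneboom. Brownian motion with a parabolic drift and Airy functions. \emph{Probab. Theory Related Fields} 81 (1989), 79--109.
\bibitem{K} D.~E. Knuth. An exact analysis of stable allocation. \emph{J. Algorithms} 20 (1996), 431--442.
\bibitem{KW} A.~G. Konheim and B.~Weiss. An occupancy discipline and applications. \emph{SIAM J. Appl. Math.} 14 (1966), 1266--1274.
\bibitem{Mo} A.~A. Mogul'skii. Small deviations in a space of trajectories. \emph{Theory Probab. Appl.} 19 (1974), 726--736.
\bibitem{N} A.~Nikzad. Rank-optimal assignments in uniform markets. \emph{Theoretical Economics} 17 (2022), 25--55.
\bibitem{P} B.~Pittel. The average number of stable matchings. \emph{SIAM J. Discrete Math.} 2 (1989), 530--549.
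\bibitem{S} T.~Sellke. On the asymptotic distribution of the size of a stochastic epidemic. \emph{J. Appl. Probab.} 20 (1983), 390--394.
\end{thebibliography}

\end{document}
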